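# Approximate Byzantine Consensus with Package Relays: A Tight Graph Condition for Synchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the package relay model of Yuan and Ishii, an agent forwards messages only when its own state has moved by more than a threshold. We ask which networks can reach Byzantine consensus under this restriction. Our agents are synchronous and deterministic, know the graph, and must stay within the range of the normal initial values. They start with one free exchange over all paths of at most $l$ hops, in which every path through a Byzantine agent can be corrupted separately. For the $f$-total and $f$-local models, we obtain a necessary and sufficient graph condition. If it fails, no algorithm attains a finite error level. If it holds, an algorithm with unrestricted package size attains an error of at most $2N$ times the threshold, where $N$ is the number of normal agents. For $l=1$, the condition is strong robustness with one hop, so later relays add no resilience. Under the $f$-total model, for every $l$, it excludes some graphs that are strongly robust with two hops. Under the same model with $l\ge n-1$, connectivity $2f+1$ suffices for all undirected graphs on $n\ge 3f+1$ nodes exactly when $n\ge 4f-1$. We also show that the multi-hop MSR algorithm with package relays can fail on the complete graph with four nodes.

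## I. Introduction

In resilient consensus, normal agents must agree on a value although some agents in the network send false data. The networks in which this is possible depend on how the agents communicate. For iterative one-hop algorithms such as the mean subsequence reduced (MSR) algorithms, the answer is given by graph robustness [2], [3]. Relaying over several hops weakens the requirement [4], [5]. With no restriction on the algorithm, an undirected network tolerates $f$ Byzantine nodes exactly when it has at least $3f+1$ nodes and connectivity at least $2f+1$ [6]. Tight conditions are also known for directed networks, without authentication [7], [8] and with it [9]. All these multi-hop results allow a node to relay whenever it has something to forward.

Event-triggered MSR algorithms save communication by letting an agent transmit only after a sufficiently large change in its state [10]. Yuan and Ishii [1] combined this idea with the multi-hop weighted MSR (MW-MSR) algorithm. Their convergence theorem applies to $(f+1)$-strongly robust graphs with $l$ hops and assumes bounded delays on normal paths. They also proposed the *package relay model*, in which an agent forwards messages only at its own events. This model used the fewest transmissions in their simulations. Noting that possibly no event occurs at all, they added an exchange of the initial values.

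However, package relays do not by themselves guarantee bounded delays, because an agent that does not move does not relay. Moreover, an agent cannot simply decide to move. As long as all normal agents might have the same initial value, safety forces it to stay where it is.

In this paper, we determine the networks in which *any* algorithm can reach consensus with package relays. We work in a synchronous model whose initial exchange covers $l$ hops and follows the path-by-path convention of [4]. The answer is a new condition, which we call package robustness. It has two parts. The first excludes two groups of agents that are forced to stay at different values. The second excludes networks in which only one group is forced to stay, but the other agents cannot learn which group it is.

For $l=1$, our result shows that the one-hop condition of [2], [3] is necessary even for algorithms with unlimited memory and unlimited later relaying. For large $l$, it shows that the classical condition of [6] can be insufficient. Our algorithm has error level $2Nc_0$ for the threshold $c_0$, and linear growth in $N$ is unavoidable for fixed $f$ and $l$. The bound in [1] is exponential in $N$, although it concerns a much lighter algorithm that also tolerates unknown delays. Ours uses the whole graph and large packages, and its purpose is to prove that the condition is tight.

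The closest ideas in distributed computing are silent consensus [11] and silent confirmation rounds [12]. There, nodes in a complete network send nothing in a designated unanimous case, and missing messages carry information. We also read missing messages as values. In our problem, however, silence is imposed by the triggering rule, and its effect on the graph condition is the issue.

Section II gives the model. Section III introduces package robustness and the algorithm. Section IV proves the main theorem and its consequences. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes, and let $\mathcal N_i^-$ be the set of in-neighbors of node $i$. Paths consist of distinct nodes, and $(i)$ is a path with zero hops. A path *avoids* a set $X$ if none of its nodes, including its source, is in $X$. We write $\mathcal G-X$ for the subgraph induced by $\mathcal V\setminus X$.

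For $i\notin X$, let $R_i^l(X)$ be the set of nodes having a path of at most $l$ hops to $i$ that avoids $X$. Without the limit on the length, we write $R_i(X)$. This is the *reach set* of [8]. Both sets contain $i$.

### B. Update Rule

Node $i$ has a state $x_i[k]\in\mathbb R$ and an auxiliary state $\hat x_i[k]$, with $\hat x_i[0]=x_i[0]$. Fix $l\ge1$. At time $0$, an *initial exchange* takes place. For each path $P$ of at most $l$ hops, the source sends its initial state along $P$, and the last node receives a value $y(P)$.

At each time $k\ge0$, a normal node $i$ computes $x_i[k+1]$. As in [1], an event occurs if

$$|x_i[k+1]-\hat x_i[k]|>c_0+c_1[k], \tag{1}$$

where $c_0\ge0$ and $c_1[k]$ is a given nonnegative sequence that vanishes after finitely many steps. At an event, the node sets $\hat x_i[k+1]=x_i[k+1]$ and sends a *package*, which its out-neighbors receive at time $k+1$. Otherwise it keeps $\hat x_i$ and sends nothing.

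An *algorithm* specifies the new state and the package as deterministic functions of the time and of all information the node has so far. Nodes know the graph and the threat model. We do not restrict their memory, the contents of packages, or the number of hops over which these contents are relayed. Thus $l$ limits only the initial exchange.

### C. Threat Model

Let $f\ge1$. A proper subset $F$ of $\mathcal V$ is *$f$-total* if $|F|\le f$. It is *$f$-local* if every node outside $F$ can be reached within $l_0$ hops from at most $f$ nodes of $F$. Here $l_0\ge1$ is fixed; in [1], $l_0=l$. We fix one of these two models, denote its family of sets by $\mathbb F$, and call these sets *admissible*.

The Byzantine nodes form an unknown admissible set $\mathcal A$. The normal nodes form $\mathcal N=\mathcal V\setminus\mathcal A$, and $N=|\mathcal N|$. At any time, a Byzantine node may send arbitrary, different packages to its out-neighbors, or send nothing.

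**Assumption II.1.** In the initial exchange, $y(P)$ is the initial state of the source if $P$ avoids $\mathcal A$. Otherwise the adversary chooses $y(P)$, separately for each path. Paths cannot be altered.

This is the convention of [4]. If instead paths with a common prefix share one message, as in the description of relaying in [1], the adversary is weaker. Our sufficiency results, Corollary IV.1, Proposition IV.1 and both examples in Section V hold in that case as well. The general necessity result, including its application to the graphs constructed in Theorem IV.2, uses Assumption II.1.

### D. Resilient Consensus

**Definition II.1.** An algorithm reaches *resilient consensus at the error level $c$* if the following hold for all initial states, all admissible $\mathcal A$ and all adversarial behaviors.

1. *Safety:* Every normal state always lies in $\mathcal I=[\min_{j\in\mathcal N}x_j[0],\ \max_{j\in\mathcal N}x_j[0]]$.
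2. *Agreement:* $\limsup_{k\to\infty}|x_i[k]-x_j[k]|\le c$ for all $i,j\in\mathcal N$.

The interval $\mathcal I$ is the safety interval of [1] for $\hat x[0]=x[0]$. In particular, no attack can cause an event when all normal nodes start from the same value.

## III. Event-triggered Algorithm Design

We first define the graph condition, since the algorithm refers to the sets that appear in it.

### A. The Notion of Package Robust Graphs

We recall the condition of [1], [5]. The graph is *$(f+1)$-strongly robust with $l$ hops* if the following holds for every admissible $F$ and every two disjoint nonempty subsets of $\mathcal V\setminus F$. One of the subsets contains the endpoint of $f+1$ paths in $\mathcal G-F$ that have at most $l$ hops, start outside that subset, and share only their endpoint.

For package relays, we need to describe groups that may never transmit.

**Definition III.1.** Let $F$ be admissible. A *dormant set* of $\mathcal G-F$ is a nonempty set $S\subseteq\mathcal V\setminus F$, together with an admissible set $T_i\not\ni i$ for each $i\in S$, such that

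$$\mathcal N_i^-\subseteq S\cup F\cup T_i\qquad\text{for all } i\in S.$$

Its *horizon* is $B=\bigcup_{i\in S}R_i^l(F\cup T_i)$.

Here $F$ represents the actual adversaries, and $T_i$ represents nodes that $i$ must suspect. The horizon contains $S$. It consists of the nodes whose initial values reach some member of $S$ without passing through an adversary or one of that member's suspects.

**Definition III.2.** The graph $\mathcal G$ is *package robust with $l$ hops* if it satisfies both conditions below.

- **(C1)** For every admissible $F$, the horizons of any two dormant sets of $\mathcal G-F$ intersect.
- **(C2)** Let $F_0,F_1$ be admissible, let $w\notin F_0\cup F_1$, and put $K=R_w(F_0\cup F_1)$. For $a=0,1$, let $S_a$ be a dormant set of $\mathcal G-F_a$ that is disjoint from $K$, with horizon $B_a$. Then $B_0\cap B_1\cap K\ne\emptyset$.

For admissible $F$ and $T$, the reach set $R_i(F\cup T)$ is a dormant set of $\mathcal G-F$ if each of its members is assigned the set $T$. It equals its own horizon. Hence (C1) implies the 3-reach condition of [8]:

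$$R_i(F\cup T)\cap R_j(F\cup T')\ne\emptyset \tag{2}$$

for all admissible $F,T,T'$ with $i\notin F\cup T$ and $j\notin F\cup T'$. Every source component of $\mathcal G-F$ is a reach set $R_i(F)$. Thus, under (C1), there is exactly one source component $C_F$, and each of its nodes reaches all nodes of $\mathcal G-F$.

### B. An Algorithm with Package Relays

Assume that $\mathcal G$ is package robust. The algorithm uses two subroutines.

*Trimming.* Suppose that node $i$ holds finitely many values, each labeled by a path ending at $i$, and that one is labeled by $(i)$. Define

$$
\begin{aligned}
\mathrm{hi}_i&=\min_{T\in\mathbb F,\ i\notin T}\ \max\{\text{values whose paths avoid }T\},\\
\mathrm{lo}_i&=\max_{T\in\mathbb F,\ i\notin T}\ \min\{\text{values whose paths avoid }T\}.
\end{aligned}\tag{3}
$$

This is a form of the trimming by message covers in [4]. The interval $[\mathrm{lo}_i,\mathrm{hi}_i]$ contains the value labeled by $(i)$. For normal $i$, taking $T=\mathcal A$ shows that the interval lies in the convex hull of the values whose paths avoid $\mathcal A$.

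*Flooding.* In $n-1$ rounds, the participating nodes send their data along all paths, one hop per round. If node $i$ does not receive a well-formed message that is due from an in-neighbor $j$, it replaces every entry of that message by $y((j,i))$ and continues relaying.

Each round takes one time step. All states remain constant until $c_1[k]$ has vanished, and then Algorithm 1 starts.

---

**Algorithm 1** (for normal node $i$)

*1. Wake-up stage.* In rounds $t=0,\dots,2n$, node $i$ computes an upper value $u_i^t$ and a lower value $d_i^t$.

Let $U_i^t$ be $\mathrm{hi}_i$ of its values $y(P)$ together with all upper values received in earlier rounds. A value received from $j$ is labeled by $(j,i)$. Define $D_i^t$ likewise, using $\mathrm{lo}_i$ and the received lower values. Set

$$
u_i^t=\begin{cases}U_i^t&\text{if }U_i^t>x_i[0]+c_0,\\ x_i[0]&\text{otherwise,}\end{cases}
\qquad
d_i^t=\begin{cases}D_i^t&\text{if }D_i^t<x_i[0]-c_0,\\ x_i[0]&\text{otherwise.}\end{cases}
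\tag{4}
$$

The node becomes *active* in the first round in which one of these values differs from $x_i[0]$. It stores one such value as $p_i$. From that round to the end of stage 3, it alternates its state between $p_i$ and $x_i[0]$, so that (1) holds in every round. Its package in round $t$ of stage 1 is $(d_i^t,u_i^t)$.

A node that is not active by round $2n$ is *silent*. It keeps its initial state forever and skips the remaining stages.

*2. Estimation stage.* Each active node floods the triple $(d_i^n,x_i[0],u_i^n)$.

Consider an admissible $F\not\ni i$ and a dormant set $S$ of $\mathcal G-F$ with horizon $B$. If a path $P$ with source $v$ delivers $(d,x,u)$ to $i$, put

$$\varphi_S(P)=\begin{cases}u&\text{if }v\in S,\\ x&\text{if }v\in B\setminus S,\\ d&\text{otherwise.}\end{cases}$$

Minimizing over all such $F$ and dormant sets, node $i$ computes

$$z_i=\min_{F,\,S}\ \max\{\varphi_S(P): P\text{ ends at }i\text{ and avoids }F\}. \tag{5}$$

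*3. Agreement stage.* For each $F\in\mathbb F$, in a fixed order, the active nodes flood their current values $z_i$. An active node $i\notin F$ reads a value $z'_v$ for each $v\in C_F$ from a fixed path that avoids $F$. It computes

$$g=\min_{j\in C_F}\ \min_{T\in\mathbb F,\ j\notin T}\ \max_{v\in R_j(F\cup T)}z'_v . \tag{6}$$

It then replaces $z_i$ by the point closest to $g$ in the interval $[\mathrm{lo}_i,\mathrm{hi}_i]$ obtained from this flood. Nodes in $F$ keep their values.

*4. Output.* Each active node sets its state to $z_i$ and keeps it forever.

---

The sets $R_j(F\cup T)$ in (6) lie in $C_F$, so $g$ is well defined. Running through all candidate sets $F$ is an idea from [7]. Stage 3 gives agreement if every normal node is active. Stage 2 handles the other case, in which the active nodes must move close to the silent ones.

## IV. Consensus Analysis

The following theorem is our main result.

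**Theorem IV.1.** *Consider the synchronous model of Section II with an initial exchange over $l$ hops, under Assumption II.1 and the $f$-total or $f$-local model. Some algorithm with package relays reaches resilient consensus at a finite error level if and only if $\mathcal G$ is package robust with $l$ hops. In this case, Algorithm 1 attains the error level $c$ whenever*

$$c_0\le \frac{c}{2N},$$

*and each normal node sends at most $n(|\mathbb F|+3)$ packages.*

*Proof: (Necessity)* Fix an algorithm with a finite error level $c$, and take $M>2c$.

**Claim 1.** *Let $S$ be a dormant set of $\mathcal G-\mathcal A$ whose whole horizon starts from one value $b$. Suppose that $y(P)=b$ for all paths of the initial exchange that meet $\mathcal A$ and end in $S$, and that $\mathcal A$ sends no packages to $S$. Then the nodes of $S$ stay at $b$ forever.*

Suppose that they stay at $b$ up to time $k$, so that none of them has sent a package. Take $i\in S$. All packages received by $i$ so far came from $T_i$. Also, $y(P)=b$ for each of its paths that avoids $T_i$.

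Consider a second execution in which $T_i$ is the Byzantine set and all other nodes start from $b$. By safety, no normal node moves or sends a package in that execution. The nodes of $T_i$ can therefore give $i$ exactly the information that it has in the first execution up to time $k$. Safety in the second execution gives $x_i[k+1]=b$ in both. The claim follows by induction.

Suppose that (C1) fails for $F$ and dormant sets $S_0,S_1$ with horizons $B_0,B_1$. Let $\mathcal A=F$. Start $B_0$ from $0$ and all other normal nodes from $M$. Let each path that meets $F$ deliver the initial state of its receiver, and let $F$ send no packages. By Claim 1, $S_0$ stays at $0$ and $S_1$ stays at $M$. This contradicts agreement.

Suppose next that (C2) fails. We couple two executions $E_0$ and $E_1$ in the manner of [13]. In $E_a$, the Byzantine set is $F_a$, and the normal nodes outside $K$ start from $aM$. In both executions, $K\cap B_0$ starts from $0$ and $K\setminus B_0$ starts from $M$. Since $B_0\cap B_1\cap K=\emptyset$, all of $B_a$ starts from $aM$ in $E_a$.

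A path of the initial exchange that ends in $K$ is treated as follows.

- If it avoids $F_0\cup F_1$, it lies in $K$ and delivers the same value in both executions.
- If it meets $F_a$ but avoids $F_{1-a}$, the adversary in $E_a$ makes it deliver its value in $E_{1-a}$.
- If it meets both sets, it delivers $0$ in both executions.

A path that ends outside $K$ and meets $F_a$ delivers $aM$ in $E_a$.

Afterwards, in $E_a$, each node of $F_a\setminus F_{1-a}$ sends to $K$ the packages that it sends at the same time in $E_{1-a}$, where it is normal. Byzantine nodes send no other packages. This defines both executions by induction on time.

All in-neighbors of nodes in $K$ lie in $K\cup F_0\cup F_1$. Hence, again by induction, each node of $K$ has the same information and state in both executions. Since $S_a\cap K=\emptyset$, Claim 1 shows that $S_a$ stays at $aM$ in $E_a$. Agreement now requires both $\limsup_k|x_w[k]|\le c$ and $\limsup_k|x_w[k]-M|\le c$. This contradicts $M>2c$.

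*(Sufficiency)* Fix an execution of Algorithm 1. We proceed in five steps.

*Step 1: Basic properties.* By (3) and (4), for each normal node $i$, the value $u_i^t$ is nondecreasing in $t$ and $d_i^t$ is nonincreasing. Moreover,

$$d_i^t\le x_i[0]\le u_i^t,\qquad U_i^t\le u_i^t+c_0,\qquad D_i^t\ge d_i^t-c_0. \tag{7}$$

Taking $T=\mathcal A$ in (3) and using induction on $t$, we get $d_i^t,u_i^t\in\mathcal I$. Thus all states are safe until the output step.

In a flood, consider a path that avoids $\mathcal A$ and ends at an active node. If all its nodes are active, it delivers the data of its source. Otherwise, every delivered entry is the initial state of the last silent node on the path.

*Step 2: Extracting a dormant set.* Fix $s\in\mathcal N$ and $r\in\{n,2n\}$. Define

$$S_t=\{i\in\mathcal N:\ u_i^{r-t}\le u_s^r+tc_0\},\qquad t=0,\dots,N.$$

These sets contain $s$ and satisfy $S_t\subseteq S_{t+1}$. Let $q$ be the first index with $S_q=S_{q+1}$. Such an index exists, and

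$$q\le N-1,\qquad |S_t|\ge t+1\quad\text{for }t\le q. \tag{8}$$

For $i\in S_q$, let $T_i$ attain the minimum that defines $U_i^{r-q}$. By (7), all values entering this computation on paths that avoid $T_i$ are at most $u_s^r+(q+1)c_0$. In particular,

$$x_v[0]\le u_s^r+(q+1)c_0\qquad\text{for all }v\in R_i^l(\mathcal A\cup T_i). \tag{9}$$

Let $j$ be an in-neighbor of $i$ outside $\mathcal A\cup T_i$. Its value $u_j^{r-q-1}$ either equals $x_j[0]$ or was sent to $i$ in round $r-q-1$. In both cases it is at most $u_s^r+(q+1)c_0$. Hence $j\in S_{q+1}=S_q$.

Therefore $S_q$ is a dormant set of $\mathcal G-\mathcal A$, and (9) holds on its horizon. We call it the *upper set* of $(s,r)$. Reversing signs gives the *lower set* of $(s,r)$, obtained from the sets $\{i\in\mathcal N: d_i^{r-t}\ge d_s^r-tc_0\}$.

*Step 3: Comparing lower and upper values.* We show that

$$d_j^n\le u_i^n+Nc_0\qquad\text{for all }i,j\in\mathcal N. \tag{10}$$

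Let $S_t$ and $q$ belong to the upper set of $(i,n)$, and let $S'_t$ and $q'$ belong to the lower set of $(j,n)$.

If $q+q'\le N-2$, use (C1) to choose a node $v$ in both horizons. Then

$$d_j^n-(q'+1)c_0\le x_v[0]\le u_i^n+(q+1)c_0,$$

which gives (10).

Otherwise, choose $t\le q$ and $t'\le q'$ with $t+t'=N-1$. By (8), $|S_t|+|S'_{t'}|>N$, so these sets share a node $v$. By (7), $d_j^n-t'c_0\le x_v[0]\le u_i^n+tc_0$, and (10) follows again.

*Step 4: The estimates.* Let $i$ be an active normal node. The path $(i)$ in (5) gives $z_i\ge d_i^n$. The choice $F=\mathcal A$, with the dormant set $\mathcal N$, gives $z_i\le\max\mathcal I$. Hence $z_i\in\mathcal I$.

Now suppose that some normal node is silent. Let $\underline b$ and $\overline b$ be the least and greatest initial states of silent normal nodes, and put

$$J=[\,\overline b-Nc_0,\ \underline b+Nc_0\,].$$

A silent node $s$ has $d_s^t=u_s^t=x_s[0]$ for all $t\le2n$. Thus (10) gives

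$$[\underline b,\overline b]\subseteq J,\qquad d_v^n\le\max J,\quad u_v^n\ge\min J\quad\text{for all }v\in\mathcal N. \tag{11}$$

**Claim 2.** *The estimate (5) lies in $J$.*

For the upper bound, take a silent normal node $s$ with $x_s[0]=\underline b$. In (5), choose $F=\mathcal A$ and the upper set $S$ of $(s,2n)$. Since $2n-q\ge n$, monotonicity gives $u_v^n\le\max J$ on $S$. By (9), $x_v[0]\le\max J$ on its horizon. By (11), all normal lower values $d_v^n$ and all initial states of silent normal nodes are at most $\max J$. Hence $\varphi_S(P)\le\max J$ for every path that avoids $\mathcal A$, and so $z_i\le\max J$.

For the lower bound, take any admissible $F\not\ni i$ and any dormant set $S$ of $\mathcal G-F$, with horizon $B$. We must find a path that avoids $F$ and has $\varphi_S(P)\ge\min J$. Put $K=R_i(\mathcal A\cup F)$. Each node of $K$ has a path to $i$ inside $K$. If $K$ contains a silent node, its path delivers entries in $[\underline b,\overline b]$, and we are done. We may therefore assume that all these paths deliver the true triples of their sources.

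Take a silent normal node $s'$ with $x_{s'}[0]=\overline b$. Let $S'$ be the lower set of $(s',2n)$, with horizon $B'$. As above, $d_v^n\ge\min J$ on $S'$ and $x_v[0]\ge\min J$ on $B'$. There are three cases.

1. Some $v\in K$ lies in $S$. Its path has $\varphi_S(P)=u_v^n\ge\min J$ by (11).
2. Some $v\in K$ lies in $S'$. Its path has $\varphi_S(P)\ge d_v^n\ge\min J$.
3. Both $S$ and $S'$ are disjoint from $K$. Then (C2) gives a node $v\in K\cap B\cap B'$. Its path has $\varphi_S(P)=x_v[0]\ge\min J$.

This proves Claim 2.

*Step 5: Agreement.* For a silent normal node $s$, write $z_s=x_s[0]$. By Step 1 and the property of (3), no iteration of stage 3 enlarges the convex hull of the normal values $z_v$. Hence the outputs lie in $\mathcal I$, which completes the proof of safety.

If some normal node is silent, Claim 2 and (11) show that all final normal states lie in $J$. The length of $J$ is at most $2Nc_0$.

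Otherwise, consider the iteration with $F=\mathcal A$. Every normal node reads the true values of $C_F$ and computes the same $g$. Let $R^*$ be a reach set attaining the minimum in (6). Fix a normal node $i$ and an admissible $T\not\ni i$, and put $R=R_i(F\cup T)$. Node $i$ receives the true value of each node in $R$ on a path that avoids $T$.

By (2), $R$ contains some $j\in C_F$. Then $R_j(F\cup T)\subseteq R$, so $\max_{v\in R}z_v\ge g$. Also by (2), $R$ meets $R^*$, so $\min_{v\in R}z_v\le g$. Since $T$ was arbitrary, $\mathrm{lo}_i\le g\le\mathrm{hi}_i$. All normal nodes therefore adopt $g$, and later iterations preserve this common value.

Finally, a node sends at most $(2n+1)+(n-1)(|\mathbb F|+1)+1\le n(|\mathbb F|+3)$ packages. $\blacksquare$

The necessity part carries over to models with delays and asynchronous updates, since these include the synchronous executions.

We next consider an initial exchange between direct neighbors only.

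**Corollary IV.1.** *For $l=1$, under the $f$-total or $f$-local model, resilient consensus at a finite error level is possible with package relays if and only if $\mathcal G$ is $(f+1)$-strongly robust with one hop.*

*Proof:* An admissible set not containing $i$ contains at most $f$ in-neighbors of $i$. Conversely, any set of at most $f$ in-neighbors is admissible. Thus a nonempty set $S\subseteq\mathcal V\setminus F$ can be made dormant exactly when each of its nodes has at most $f$ in-neighbors outside $S\cup F$. For $l=1$, its horizon is $S$. Hence (C1) is strong robustness with one hop.

The set $K$ in (C2) is dormant in $\mathcal G-F_0$. By (C1), it meets every other dormant set of that graph, so (C2) is vacuous. $\blacksquare$

The error level in Theorem IV.1 has the right order in $N$ for fixed $f$ and $l$.

**Proposition IV.1.** *Under the $f$-total model, for each $n\ge3f+1$ there is a graph on $n$ nodes that is package robust with $l$ hops and on which every attainable error level satisfies*

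$$c\ge\Big(\frac{n-1}{3fl}-2\Big)c_0 .$$

*Proof:* Join distinct $i,j\in\{1,\dots,n\}$ in both directions when $|i-j|\le3f$. The least node of a dormant set has at most $2f$ smaller neighbors, so it lies in the clique $Q=\{1,\dots,3f+1\}$. The dormant set then contains all but at most $f$ nodes of $Q\setminus F$. Since $|Q\setminus F|\ge2f+1$, any two dormant sets of $\mathcal G-F$ intersect. This gives (C1), and (C2) is vacuous as in the previous proof.

Consider all executions without adversaries in which adjacent initial states differ by at most $c_0/l$. We claim that $|x_i[k]-x_i[0]|\le c_0$ always holds in them. Suppose this is true up to time $k$, so that no package has been sent. Then $x_i[k+1]$ depends only on the initial states within $l$ hops of $i$. Projecting all initial states onto $[x_i[0]-c_0,x_i[0]+c_0]$ leaves those states unchanged and gives another execution of the same class. Safety in that execution proves the claim at time $k+1$.

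The bound follows by taking $x_i[0]=ic_0/(3fl)$ and comparing nodes $1$ and $n$. $\blacksquare$

For undirected graphs with an initial exchange of unlimited range, (C2) produces a new threshold on the number of nodes.

**Theorem IV.2.** *Consider undirected graphs under the $f$-total model.*

1. *If the minimum degree is at least $3f$, then (C1) implies (C2).*
2. *Let $n\ge3f+1$ and $l\ge n-1$. Every $(2f+1)$-connected graph on $n$ nodes satisfies (C1). All such graphs are package robust with $l$ hops if and only if $n\ge4f-1$.*

*Proof:* 1) By (2), $\mathcal G-(F_0\cup F_1)$ is connected, so $K=\mathcal V\setminus(F_0\cup F_1)$. A dormant set $S_0$ disjoint from $K$ must therefore lie in $F_1$. A node $i\in S_0$ would have all its neighbors in $(F_1\setminus\{i\})\cup F_0\cup T_i$, which has at most $3f-1$ elements. Hence (C2) is vacuous.

2) Connectivity gives $R_i^l(F\cup T)=\mathcal V\setminus(F\cup T)$. Since $n>3f$, (C1) follows.

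In (C2), we have $|K|\ge n-2f>f$. The set $X_a=K\setminus B_a$ is contained in $T_i$ for every $i\in S_a$. Suppose that $|X_a|=f$. Then all these sets $T_i$ equal $X_a$, so $S_a$ is a union of components of $\mathcal G-(F_a\cup X_a)$. This graph is connected, and hence $S_a$ contains the nonempty set $K\setminus X_a$. This is a contradiction, so $|X_a|\le f-1$. If $n\ge4f-1$, then $|K|\ge2f-1>|X_0|+|X_1|$, and (C2) holds.

Now let $3f+1\le n\le4f-2$, which forces $f\ge3$, and put $q=n-3f\ge1$. Partition the nodes into $F_0,F_1,X_0,X_1$ with $|F_a|=f$ and $|X_a|\le f-1$. Then $K=X_0\cup X_1$ has $f+q$ nodes, and $|X_a|\ge q+1$. Start from the complete graph. For $a=0,1$ and each $i\in F_a$, delete the edges between $i$ and a set of $q$ nodes of $X_a$. Choose these sets so that they are not the same for all $i\in F_a$.

The resulting graph is $(2f+1)$-connected. Otherwise, there would be two disjoint nonempty sets with no edges between them and with total size at least $n-2f=f+q$. By construction, one of them lies in some $F_a$, and the other consists of at most $q$ nodes of $X_a$. The total size then forces all nodes of $F_a$ to miss the same $q$ nodes, which we excluded.

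Finally, $S_a=F_{1-a}$ is dormant in $\mathcal G-F_a$ if $T_i$ consists of the $f$ neighbors of $i$ in $K$. Each such $T_i$ contains $X_a$, so $B_a\cap X_a=\emptyset$. Hence $B_0\cap B_1\cap K=\emptyset$, and (C2) fails for any $w\in K$. $\blacksquare$

The smallest graph from this construction has $f=3$ and is the complete graph on ten nodes with six edges removed. It admits Byzantine consensus with unrestricted relays [4], [6]. Under Assumption II.1, it admits no algorithm with package relays for any $l$, since decreasing $l$ only shrinks the horizons.

## V. Examples

Both examples use the $f$-total model.

### A. Topology Gap between Immediate and Package Relays

For $m\ge2$, arrange $m(3f+1)$ nodes in $3f+1$ rows and $m$ columns. Let $\mathcal H_m$ be the undirected graph in which every column is a clique and every row is a path.

**Proposition V.1.** *The graph $\mathcal H_m$ is $(f+1)$-strongly robust with two hops for every $m\ge2$. It is package robust with $l$ hops if and only if $m\le2l-1$.*

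*Proof:* Suppose that two disjoint sets violate strong robustness with two hops in $\mathcal H_m-F$. Each node has $3f+1$ paths of at most two hops from each adjacent column, one per row, sharing only their endpoint. At least $2f+1$ of them avoid $F$. Thus, if one of the two sets meets a column, it also meets the adjacent columns. Both sets therefore meet the first column. That column has at least $2f+1$ nodes outside $F$, and one of the sets misses at least $f+1$ of them. A member of that set in the first column is adjacent to all these nodes, a contradiction.

Let $m\ge2l$ and $F=\emptyset$. The first column is dormant if $T_i$ consists of the neighbor of $i$ in the second column. Its horizon lies in the first $l$ columns. Similarly, the last column is dormant with its horizon in the last $l$ columns. Hence (C1) fails.

Let $m\le2l-1$, and take nodes $i,j$ from two dormant sets, with assigned sets $T_i,T'_j$. Some row avoids $F\cup T_i\cup T'_j$. Its node in column $\lceil m/2\rceil$ reaches every column within $l-1$ hops along the row, and reaches each of $i$ and $j$ in at most one further hop. This gives (C1), and Theorem IV.2 gives (C2). $\blacksquare$

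Thus two-hop immediate relays suffice for all $m$ by [1], whereas package relays need an initial exchange whose range is linear in $m$.

This failure occurs even without an actual attack. It also persists if the initial exchange is replaced by $l$ rounds of arbitrary one-hop communication. To see this, let $m\ge 2l$, and start the first $l$ columns from $0$ and the others from $M$. A message in the $t$-th round depends only on the initial states within $t-1$ hops of its sender. Hence the first column receives the same messages as in the all-zero execution, except possibly those from the second column in round $l$. Each of its nodes can attribute the difference, and all later packages from that column, to a single Byzantine neighbor. The induction in Claim 1 then keeps the first column at $0$, and likewise keeps the last column at $M$.

### B. Failure of the MW-MSR Algorithm on a Complete Graph

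Package robustness does not guarantee that the MW-MSR algorithm of [1] succeeds. Recall its update for $f=1$. Among the messages with values above its own state, a node removes as many of the largest as possible, subject to their paths sharing a node other than itself. It treats the values below its state in the same way. It then averages the remaining values together with its own state.

**Proposition V.2.** *On the complete graph with four nodes and $f=1$, the two-hop MW-MSR algorithm with package relays attains no finite error level. This holds for every choice of thresholds, even after a full two-hop initial exchange.*

*Proof:* Take $M>c_0+c_1[0]$, and start nodes $1,2,3$ from $-M,0,M$. Node 4 is Byzantine and always reports $0$ as its own state. It replaces every value that it relays by $2M$ toward node 1, by $0$ toward node 2, and by $-2M$ toward node 3.

The execution is invariant under exchanging nodes 1 and 3 and changing all signs. Hence $x_3[k]=-x_1[k]$ and $x_2[k]=0$ for all $k$. Node 2 never has an event, so the path $(3,2,1)$ keeps the value $M$. Besides its own state, node 1 holds the following values.

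| Paths | Value |
|---|---|
| $(2,4,1)$, $(3,4,1)$ | $2M$ |
| $(3,2,1)$ | $M$ |
| $(3,1)$ | $\hat x_3[k]$ |
| $(2,3,1)$, $(4,3,1)$ | $0$ |
| $(2,1)$, $(4,1)$, $(4,2,1)$ | $0$ |

At time $0$, it removes only the two values $2M$. Thus $x_1[1]=M/8$, and nodes 1 and 3 have events.

Suppose that $0<x_1[k]\le M/4$ and $\hat x_3[k]<0$. From above, node 1 again removes only the two values $2M$. From below, it removes the messages on $(3,1)$, $(2,3,1)$ and $(4,3,1)$. Therefore

$$x_1[k+1]=\frac{x_1[k]+M}{5}.$$

Both suppositions hold at $k=1$ and are preserved, since $\hat x_3[k]$ equals $-x_1[t]$ for some $1\le t\le k$. Consequently $x_1[k]\to M/4$ and $x_3[k]\to-M/4$, where $M$ is arbitrarily large. $\blacksquare$

This graph is 2-strongly robust with one hop, so the one-hop algorithm succeeds on it. Adding package relays can therefore destroy consensus. The example does not contradict the convergence theorem of [1], because the delay on the path $(3,2,1)$ is unbounded.

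## VI. Conclusion

We have characterized the synchronous networks that can reach resilient consensus with package relays after an initial exchange whose paths can be corrupted separately. Strong robustness with several hops is not sufficient for any algorithm. Where consensus is possible, it can be reached with a bounded number of packages and an error of at most $2Nc_0$. We leave open the exact condition for $l\ge2$ under unknown delays, the exact condition when paths share their initial messages, and the design of an algorithm with small packages.
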